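# A Short Proof of the Regret Bound for Forward-Backward Splitting with Component-wise Lazy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The forward-backward splitting method with component-wise lazy evaluation postpones the regularization of each variable until that variable receives a nonzero gradient. The main theorem of Togari and Yamashita states that its regret after $T$ iterations is $\mathcal O(\log T)+\mathcal O(\sqrt T)$ if no variable waits more than $K$ iterations.

We give a short, self-contained proof of this theorem under the same assumptions. After the postponed regularization is subtracted from the squared distance to a solution, the method satisfies a one-step inequality of the same form as the online subgradient method, and one summation finishes the proof. As a complement, we show that the worst-case coefficient of $\sqrt T$ grows linearly with $K$.

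**Keywords:** online optimization; regret analysis; lazy evaluation; potential function

## 1 Introduction

This paper is concerned with the problem

$$\min\quad \sum_{t=1}^T\big\{f_t(x)+r(x)\big\}, \tag{1}$$

in which the losses $f_t:\mathbb R^n\to\mathbb R$ are convex and differentiable, and the regularizer $r:\mathbb R^n\to\mathbb R$ is convex. A standard instance is text classification with logistic losses and L1 regularization, where $n$ is large but each gradient has few nonzero components.

An online method chooses $x_t$ before it sees $f_t$. Its performance is measured by the regret

$$R(T)=\sum_{t=1}^T\big\{f_t(x_t)+r(x_t)-f_t(x_*)-r(x_*)\big\},$$

where $x_*$ solves (1).

The forward-backward splitting (FOBOS) method of Duchi and Singer [1] has regret $\mathcal O(\sqrt T)$, but its proximal step acts on all $n$ variables. Lazy evaluation avoids this cost by postponing the regularization [1, 3, 4, 9]. If a variable is brought up to date before it is used, as in [4], the predictions of FOBOS are reproduced and no new analysis is needed. The method CL-FOBOS of Togari and Yamashita [8] applies the postponed steps only after the gradient step, so it generates a different sequence.

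The main result of [8], Theorem 1 there, bounds the regret of CL-FOBOS by $\mathcal O(\log T)+\mathcal O(\sqrt T)$. The argument in [8] is the only one we know. It applies the regret theorem of [1] to an auxiliary problem with time-dependent regularizers. Four lemmas then transfer the bound to (1), by comparing two systems of weights and regrouping the iterations according to the update times of each variable.

We prove the same theorem directly from one lemma. The idea is to keep the postponed regularization in the potential function, where an exact identity accounts for it. The proof needs no auxiliary problem, no comparison of weights, no regrouping and no earlier regret theorem.

Sections 2 and 3 recall FOBOS and CL-FOBOS. Section 4 contains the whole proof. Section 5, which is not needed for the theorem, determines how the bound depends on the waiting time and corrects a constant in [8]. Section 6 concludes.

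We write $x^{(i)}$ for the $i$th component of $x$, $\|\cdot\|$ for the Euclidean norm, and $\partial$ for the subdifferential.

Several ingredients are standard. The estimate (7) for a proximal step is familiar from implicit online learning [2, 5], and the summation by parts is that of Zinkevich [10]. Storing postponed work in a potential is the principle of amortized analysis [7]. In a similar spirit, the error-feedback analysis of [6] corrects the iterates for updates that have not yet been applied. Our contribution is the potential (4), which fits these tools to CL-FOBOS.

## 2 Preliminaries

### 2.1 Forward-Backward Splitting

For a convex function $\psi$, let

$$\mathrm{prox}_\psi(x)=\mathrm{argmin}_y\Big\{\psi(y)+\tfrac12\|y-x\|^2\Big\}.$$

The point $y=\mathrm{prox}_\psi(x)$ satisfies the optimality condition $x-y\in\partial\psi(y)$. With $g_t=\nabla f_t(x_t)$ and stepsizes $\alpha_t>0$, FOBOS is the recursion $x_{t+1}=\mathrm{prox}_{\alpha_t r}(x_t-\alpha_tg_t)$.

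### 2.2 Lazy Evaluation

Postponing proximal steps saves work when they can later be merged.

**Property 1.** *For all $a_1,\dots,a_k>0$, we have $\mathrm{prox}_{a_kr}\circ\dots\circ\mathrm{prox}_{a_1r}=\mathrm{prox}_{(a_1+\dots+a_k)r}$.*

The L1 regularizer, whose proximal map is soft thresholding, has this property.

## 3 FOBOS with Component-wise Lazy Evaluation

The following assumption and algorithm are those of [8].

**Assumption 1.** *The regularizer has the form $r(x)=\sum_{i=1}^n r^i(x^{(i)})$ and satisfies Property 1.*

Let $I_t=\{i\mid g_t^{(i)}\neq0\}$. Let $\tau_t^{(i)}$ be the last iteration $j<t$ with $i\in I_j$, or $0$ if there is none.

> **Algorithm 1** CL-FOBOS
>
> **Step 0:** Choose $x_1\in\mathbb R^n$ and start with $t=1$.
>
> **Step 1:** Compute $g_t$ and $I_t$. For $i\notin I_t$, keep $x_{t+1}^{(i)}=x_t^{(i)}$.
>
> **Step 2:** For $i\in I_t$, obtain $x_{t+1}^{(i)}$ from $x_t^{(i)}-\alpha_tg_t^{(i)}$ by applying $\mathrm{prox}_{\alpha_jr^i}$ for $j=\tau_t^{(i)}+1,\dots,t$ in turn. Increase $t$ by one and go to Step 1.

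Define the *backlog* $b_t$ of stepsizes at the start of iteration $t$, and the amount $w_t$ spent in that iteration, by

$$b_t^{(i)}=\sum_{\tau_t^{(i)}<j<t}\alpha_j,\qquad 
w_t^{(i)}=\begin{cases}b_t^{(i)}+\alpha_t&\text{if } i\in I_t,\\ 0&\text{otherwise.}\end{cases}$$

Under Assumption 1, an iteration of CL-FOBOS is a single proximal step:

$$x_{t+1}=\mathrm{prox}_{\psi_t}(x_t),\qquad \psi_t(x)=\alpha_t\langle g_t,x\rangle+\sum_{i=1}^n w_t^{(i)}r^i(x^{(i)}). \tag{2}$$

This is the update (10) of [8] in vector form.

## 4 Regret Bound of CL-FOBOS

We write $R_{\rm cl}(T)$ for the regret of CL-FOBOS. The remaining hypotheses of [8] are as follows.

**Assumption 2.** *There are positive constants $K,D,G,\alpha_0$ such that, for $t=1,\dots,T$:*

*(i) $t-\tau_t^{(i)}\le K$ for every $i$;*

*(ii) $\|x_t-x_*\|\le D$;*

*(iii) $\|g_t\|\le G$, and $\|u\|\le G$ for every $u\in\partial r(x_t)$;*

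*(iv) $\alpha_t=\alpha_0/\sqrt t$.*

Put $h_t^{(i)}=r^i(x_t^{(i)})-r^i(x_*^{(i)})$. The functions $r^i$ are continuous, and $x_1,\dots,x_T,x_*$ lie within distance $2D$ of $x_1$. Hence, as in [8], there is a constant $R$, independent of $T$, with

$$\sum_{i=1}^n|h_t^{(i)}|\le R\qquad(t=1,\dots,T). \tag{3}$$

**Theorem 1.** *Under Assumptions 1 and 2, the regret of CL-FOBOS satisfies*

$$R_{\rm cl}(T)\le 4KR(1+\log T)+\Big(\frac{D^2}{2\alpha_0}+(2K+1)^2G^2\alpha_0\Big)\sqrt T=\mathcal O(\log T)+\mathcal O(\sqrt T).$$

The proof uses the potential

$$\Phi_t=\tfrac12\|x_t-x_*\|^2-\langle b_t,h_t\rangle. \tag{4}$$

Choose any $u_t\in\partial r(x_t)$ and set $p_t^{(i)}=\alpha_tg_t^{(i)}+w_t^{(i)}u_t^{(i)}$. Since $r$ is decomposable, $p_t\in\partial\psi_t(x_t)$.

**Lemma 1.** *Under Assumption 1, every iteration satisfies*

$$\alpha_t\big\{f_t(x_t)+r(x_t)-f_t(x_*)-r(x_*)\big\}\le\Phi_t-\Phi_{t+1}+\tfrac12\|p_t\|^2.$$

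*Proof.* If $i\in I_t$, then $b_{t+1}^{(i)}=0$. If $i\notin I_t$, then $b_{t+1}^{(i)}=b_t^{(i)}+\alpha_t$, and $h_{t+1}^{(i)}=h_t^{(i)}$ because the variable does not move. In both cases,

$$b_{t+1}^{(i)}h_{t+1}^{(i)}=\big(b_t^{(i)}+\alpha_t-w_t^{(i)}\big)h_t^{(i)}. \tag{5}$$

By the convexity of $f_t$ and then (5), the left-hand side of the lemma is at most

$$\alpha_t\langle g_t,x_t-x_*\rangle+\alpha_t\sum_{i=1}^n h_t^{(i)}
=\psi_t(x_t)-\psi_t(x_*)+\langle b_{t+1},h_{t+1}\rangle-\langle b_t,h_t\rangle. \tag{6}$$

Let $d=x_t-x_{t+1}$. By (2), we have $d\in\partial\psi_t(x_{t+1})$. The subgradient inequalities at $x_t$ and $x_{t+1}$ give

$$\begin{aligned}
\psi_t(x_t)-\psi_t(x_*)&\le\langle p_t,d\rangle+\langle d,x_{t+1}-x_*\rangle\\
&\le\tfrac12\|p_t\|^2+\tfrac12\|d\|^2+\langle d,x_{t+1}-x_*\rangle\\
&=\tfrac12\|p_t\|^2+\tfrac12\|x_t-x_*\|^2-\tfrac12\|x_{t+1}-x_*\|^2.
\end{aligned} \tag{7}$$

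Substituting (7) into (6) proves the lemma. □

*Proof of Theorem 1.* By Assumption 2 (i) and (iv), for $t\le T$,

$$b_t^{(i)}+\alpha_t\le\int_{\tau_t^{(i)}}^t\frac{\alpha_0\,ds}{\sqrt s}
=\frac{2\alpha_0\big(t-\tau_t^{(i)}\big)}{\sqrt t+\sqrt{\tau_t^{(i)}}}\le2K\alpha_t. \tag{8}$$

With (3) and Assumption 2 (ii), this gives $\Phi_t\le D^2/2+2KR\alpha_t$. With (3) and (5) at $t=T$, it gives $-\Phi_{T+1}\le2KR\alpha_T\le 2KR\alpha_t$. Summing by parts and using $\sqrt t-\sqrt{t-1}\le1/\sqrt t$, we obtain

$$\sum_{t=1}^T\frac{\Phi_t-\Phi_{t+1}}{\alpha_t}
=\sum_{t=1}^T\frac{\sqrt t-\sqrt{t-1}}{\alpha_0}\,(\Phi_t-\Phi_{T+1})
\le\frac{D^2\sqrt T}{2\alpha_0}+4KR\sum_{t=1}^T\frac1t.$$

Dividing Lemma 1 by $\alpha_t$ and summing therefore yields

$$R_{\rm cl}(T)\le4KR(1+\log T)+\frac{D^2\sqrt T}{2\alpha_0}+\sum_{t=1}^T\frac{\|p_t\|^2}{2\alpha_t}. \tag{9}$$

Finally, $\|p_t\|\le(2K+1)G\alpha_t$ by (8) and Assumption 2 (iii). Since $\sum_{t=1}^T\alpha_t\le2\alpha_0\sqrt T$, the last sum in (9) is at most $(2K+1)^2G^2\alpha_0\sqrt T$. □

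## 5 Dependence on the Waiting Time

Theorem 1 treats $K$ as a constant. We now show that the worst-case coefficient of $\sqrt T$ is linear in $K$. The upper bound needs only a finer estimate of the last sum in (9).

**Proposition 1.** *Theorem 1 remains true with $4K+2$ in place of $(2K+1)^2$.*

*Proof.* Take $u_t^{(i)}$ to be the right derivative of $r^i$ at $x_t^{(i)}$. For $i\in I_t$, the variable $x_j^{(i)}$ is constant on $\tau_t^{(i)}<j\le t$, so

$$w_t^{(i)}(u_t^{(i)})^2=\sum_{\tau_t^{(i)}<j\le t}\alpha_j(u_j^{(i)})^2.$$

For fixed $i$, these ranges of $j$ are disjoint. Using $(a+b)^2\le2a^2+2b^2$ and (8), we get

$$\begin{aligned}
\sum_{t=1}^T\frac{\|p_t\|^2}{2\alpha_t}
&\le\sum_{t=1}^T\Big\{\alpha_t\|g_t\|^2+2K\sum_{i\in I_t}w_t^{(i)}(u_t^{(i)})^2\Big\}\\
&\le\sum_{t=1}^T\alpha_t\big(\|g_t\|^2+2K\|u_t\|^2\big)\le(4K+2)G^2\alpha_0\sqrt T.\qquad\square
\end{aligned}$$

**Proposition 2.** *For every integer $K\ge1$, there is a sequence of losses with $n=1$ and $r(x)=|x|$ such that Assumptions 1 and 2 hold for all $T$ with $D=\alpha_0=1$ and $G=2$, and*

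$$\limsup_{T\to\infty}\frac{R_{\rm cl}(T)}{\sqrt T}\ge\frac K4.$$

*Proof.* Let $x_1=0$ and $f_t(x)=g_tx$. Take $g_t=1$ for $t\le K^2$, and afterwards repeat the following period of length $2K$:

$$\underbrace{-2,\dots,-2}_{K},\ \underbrace{0,\dots,0}_{K-1},\ 1.$$

Assumption 2 (i) and (iii) clearly hold. In the sum $\sum_{t\le T}(1+g_t)$, each initial iteration contributes $2$, a complete period contributes $1$, and an incomplete period contributes at least $-K$. This sum is thus nonnegative. Since also $g_t\le1$, we have $|\sum_{t\le T}g_t|\le T$, so $x_*=0$ solves (1) for every $T$.

The first $K^2$ iterations leave the iterate at $0$. Consider a period $s+1,\dots,s+2K$ with $s\ge K^2$ and $x_{s+1}=0$. Each of its first $K$ iterations increases the iterate by $\alpha_t$, up to the height

$$H=\sum_{j=1}^K\alpha_{s+j}\le\frac K{\sqrt s}\le1.$$

Then $x_{s+K+1}=\dots=x_{s+2K}=H$. Since $s\ge K^2$, we have $K/\sqrt s\le(K+1)/\sqrt{s+2K}$, and hence

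$$0\le H-\alpha_{s+2K}\le K\alpha_{s+2K}\le w_{s+2K}.$$

Soft thresholding therefore returns the iterate to $0$ at the end of the period. By induction, $0\le x_t\le1$ for all $t$, which verifies Assumption 2 (ii).

Iteration $t$ contributes $(1+g_t)x_t$ to the regret. A period completed by time $T$ thus contributes

$$-\sum_{j=1}^K(K-j)\alpha_{s+j}+(K+1)H=\sum_{j=1}^K(j+1)\alpha_{s+j}\ge\frac{K^2}{2\sqrt T}.$$

When $T$ is the end of a period, there are $(T-K^2)/(2K)$ complete periods. Hence $R_{\rm cl}(T)\ge K(T-K^2)/(4\sqrt T)$. □

The estimates in the proof in [8] give $\sqrt T$ the coefficient $D^2/(2\alpha_0)+7G^2\alpha_0$, which does not involve $K$. In the example above this equals $28.5$, so it cannot be valid for $K\ge115$. The discrepancy arises in inequality (16) of [8]. There, a bound for a fixed regularizer with subgradients of norm at most $G$ is applied to time-dependent regularizers whose subgradients can have norm of order $KG$. The statement of Theorem 1 in [8] specifies no constants and is unaffected.

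## 6 Conclusion

We have derived the $\mathcal O(\log T)+\mathcal O(\sqrt T)$ regret bound of CL-FOBOS from a single one-step inequality. The identity (5) accounts for the lazy evaluation, and the rest is the usual analysis of an online proximal method. We have also shown that the leading coefficient grows linearly with $K$ in the worst case.

A natural next question is whether the same potential gives useful bounds when only the average waiting time of each variable is controlled.

## References

[1] Duchi, J., Singer, Y.: *Efficient Online and Batch Learning Using Forward Backward Splitting*, Journal of Machine Learning Research 10, pp. 2899–2934, 2009.

[2] Kulis, B., Bartlett, P. L.: *Implicit Online Learning*, Proceedings of the 27th International Conference on Machine Learning, 2010.

[3] Langford, J., Li, L., Zhang, T.: *Sparse Online Learning via Truncated Gradient*, Journal of Machine Learning Research 10, pp. 777–801, 2009.

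[4] Lipton, Z. C., Elkan, C.: *Efficient Elastic Net Regularization for Sparse Linear Models*, arXiv:1505.06449, 2015.

[5] McMahan, H. B.: *A Unified View of Regularized Dual Averaging and Mirror Descent with Implicit Updates*, arXiv:1009.3240, 2010.

[6] Stich, S. U., Karimireddy, S. P.: *The Error-Feedback Framework: Better Rates for SGD with Delayed Gradients and Compressed Updates*, Journal of Machine Learning Research 21, 2020.

[7] Tarjan, R. E.: *Amortized Computational Complexity*, SIAM Journal on Algebraic and Discrete Methods 6, pp. 306–318, 1985.

[8] Togari, Y., Yamashita, N.: *A Forward-Backward Splitting Method with Component-wise Lazy Evaluation for Online Structured Convex Optimization*, Technical Report 2016-001, Department of Applied Mathematics and Physics, Kyoto University, 2016.

[9] Tsuruoka, Y., Tsujii, J., Ananiadou, S.: *Stochastic Gradient Descent Training for L1-regularized Log-linear Models with Cumulative Penalty*, Proceedings of ACL-IJCNLP, pp. 477–485, 2009.

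[10] Zinkevich, M.: *Online Convex Programming and Generalized Infinitesimal Gradient Ascent*, Proceedings of the 20th International Conference on Machine Learning, pp. 928–936, 2003.
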